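# Eliminating wasted votes with $y$-convex districts: how far can dynamic programming be improved?

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficiency gap of a district plan is the absolute difference between the numbers of votes wasted by two parties. For a population of $N$ it always lies between $0$ and $N/2$. Chatterjee, DasGupta, Palmieri, Al-Qurashi and Sidiropoulos showed that it can be minimized in time $N^{O(\kappa)}$ over plans with $\kappa$ equally populated, connected, $y$-convex districts. We prove two results about plans with connected $y$-convex districts.

▷ Under the Exponential Time Hypothesis (ETH), the exponent cannot be lowered to $o(\kappa)$. This holds on *a square with one voter per cell*, even if one only has to distinguish an optimum of $0$ from an optimum of at least $(\frac12-\varepsilon)N$, for any fixed $\varepsilon\in(0,\frac12)$. The same task is W[1]-hard with parameter $\kappa$, and NP-hard when $\kappa$ is part of the input. If district populations may deviate by a fixed fraction $\delta<1$, these statements hold with the threshold multiplied by $1-\delta$.

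▷ The base can be lowered by approximation. An algorithm running in time $(\kappa/\varepsilon)^{O(\kappa)}$ times a polynomial comes within $\varepsilon N$ of the best plan whose winning margins all exceed $\varepsilon N/\kappa$, while enlarging the population tolerance by $\varepsilon$. Under ETH, the exponent of $1/\varepsilon$ is optimal up to a constant factor.

## 1 Introduction and Motivation

A mapmaker can favor one party by making the other waste its votes. The *efficiency gap* of Stephanopoulos and McGhee [15] measures this effect, and so suggests a computational remedy: find a valid plan with the smallest gap.

Chatterjee et al. [5] began the algorithmic study of this problem. They proved it inapproximable by a reduction from PARTITION, and observed that their proof does not cover polynomially bounded populations. As a model of compactness they then considered *$y$-convex* districts, which meet every column of the grid in an interval. For these they gave an exact dynamic program with running time $N^{O(\kappa)}$ [5, Section 5.2].

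Later work extended the hardness in several directions. Chatterjee and DasGupta [4] proved NP-completeness for general planar maps with bounded cell populations, and noted that this reduction gives no inapproximability. Kueng, Mixon and Villar [13] proved NP-hardness of a fair redistricting problem for point sets. Chuang, Hanguir and Stein [6] proved NP-hardness of drawing competitive districts on weighted grids, starting from SUBSET SUM.

The closest work on the dependence on $\kappa$ is by Cohen-Addad, Klein and Marx [7]. They showed that finding any balanced connected partition of a planar graph is W[1]-hard. Their reduction is from bin packing, whose hardness was proved in [12] and made tight under ETH by Bringmann, Dürr and Węgrzycki [3].

These results leave room for a much faster algorithm on simple maps, or for one that only guarantees a moderately small gap. In particular, hardness of finding a valid plan says nothing about a uniformly populated square, which can be cut into strips.

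### 1.1 Informal Overview of the Results and Their Significance

▷ Theorem 3 and Corollary 4 rule out both possibilities for $y$-convex districts, assuming ETH. Consider squares with one voter per cell and equal district populations. Every plan has gap at most $N/2$, and an optimal plan can be found in time $N^{O(\kappa)}$. Yet getting below $0.49N$ already needs time $N^{\Omega(\kappa)}$, *even when a plan with gap zero is promised*.

▷ The bound is quantitative. With equal populations, one seat changes the signed gap by $N/\kappa$. Under ETH, improving on the trivial guarantee $N/2$ by about $d$ seats needs time $N^{\Omega(d)}$, for all sufficiently large $d<\kappa/2-1$.

▷ Theorem 6 and Corollary 7 show what can be improved. With slack in both populations and winning margins, the base $N$ can be replaced by $\kappa/\varepsilon$, even for cell populations written in binary.

### 1.2 Remarks on the Techniques and the Scope of This Paper

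▶ We arrange the voters so that each column gives a $y$-convex district only a limited advantage for Party A. To win, a district must collect almost all of this advantage in every column. Its upper boundary then spells out a $0/1$ vector, and its population checks one linear equation in that vector. Districts cannot cross, which forces all winners to spell the same vector. The equations are redundant enough that any $d$ of them imply the whole input system.

▶ Several ingredients are borrowed. Districts that run in parallel lanes past a row of gadgets appear in [7]. Alexeev and Mixon [1] used finely mixed electorates to force a large gap on compact districts. Forcing equality through sums and sums of squares goes back to Behrend [2], and our redundant equations form a Reed–Solomon code [14]. The ordering in Lemma 2 is classical; see Guibas and Yao [9]. The rounding in Theorem 6 is in the style of knapsack approximation schemes [10].

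▶ The lower bound is a worst-case statement, and the reduction has high polynomial degree. We do not claim it for unrestricted connected districts or for perimeter-based notions of compactness.

## 2 Formalization of the Problem for $y$-convex Districts

A map $\mathcal P$ is a rectilinear polygon made of unit cells, each holding a given number of voters for Party A and for Party B. For a set $Q$ of cells, let $A(Q)$ and $B(Q)$ be the two vote totals and let $\mathrm{Pop}(Q)=A(Q)+B(Q)$. Put $N=\mathrm{Pop}(\mathcal P)>0$.

Rows are numbered upwards from $1$. *Level* $b$ is the grid line on top of row $b$. Within a column, $(a,b]$ denotes the cells between levels $a$ and $b$.

Throughout, a **plan** is a partition of $\mathcal P$ into $\kappa\ge2$ nonempty districts $Q_1,\dots,Q_\kappa$, each $y$-convex and connected through shared sides. Equivalently, $Q_i$ meets a set of consecutive columns, occupies an interval $(a_i(x),b_i(x)]$ in each such column $x$, and satisfies

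$$a_i(x')<b_i(x)\quad\text{whenever $Q_i$ meets columns $x,x'$ and } |x-x'|\le1. \tag{1}$$

A plan is **$\delta$-balanced** if every district has population between $(1-\delta)N/\kappa$ and $(1+\delta)N/\kappa$. The equipartitions of [5] correspond to $\delta=0$.

As in [5], Party A *wins* $Q$ if $A(Q)\ge B(Q)$. Then $\mathsf{Effgap}(Q)=2A(Q)-\frac32\mathrm{Pop}(Q)$, and otherwise $\mathsf{Effgap}(Q)=2A(Q)-\frac12\mathrm{Pop}(Q)$. The **gap** of a plan is $\left|\sum_i\mathsf{Effgap}(Q_i)\right|$.

> **Input:** a map $\mathcal P$ and an integer $\kappa$.
>
> **Valid solution:** a $\delta$-balanced plan.
>
> **Objective:** minimize the gap. The minimum is denoted by $\mathsf{OPT}$.

We use ETH in the form given by the sparsification lemma [11]: there is an $\alpha>0$ such that 3-SAT with $m$ clauses cannot be decided in time $2^{\alpha m}m^{O(1)}$.

## 3 Mathematical Properties of Plans: The Gap and the Vertical Order

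The first lemma is the form of [5, Lemma 1] that allows unequal populations.

**Lemma 1.** *If the districts won by Party A have total population $W$, then the gap is $|2A(\mathcal P)-N/2-W|$. The gap is at most $N/2$.*

**Proof.** Summing the definition gives the formula. In both cases of the definition, $|\mathsf{Effgap}(Q)|\le\mathrm{Pop}(Q)/2$. ∎

Say that $Q$ is *below* $Q'$ if it lies lower in some column that both meet.

**Lemma 2.** *If $Q$ is below $Q'$ in a plan, then it lies lower in every column that both meet. The relation "below" has no cycles.*

**Proof.** The columns met by both districts are consecutive. If $x$ and $x+1$ are among them, each district contains two horizontally adjacent cells in these columns. The rows of these two pairs determine the order in both columns. This proves the first statement and excludes cycles of length two.

Take a shortest cycle, and a member $Q$ whose last column $x$ is leftmost. Its predecessor and successor each share a column with $Q$ and end no earlier than $x$. Hence both meet column $x$. There the predecessor is below the successor, which gives a shorter cycle. ∎

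## 4 A Tight Approximation Hardness Result for One Voter per Cell

**Theorem 3.** *Fix a rational $\delta\in[0,1)$. Suppose we are given a system of $d\ge1$ linear equations in $p\ge1$ variables ranging over $\{0,1\}$, and an integer $\kappa>2d$. Let all coefficients and constant terms be integers of absolute value at most $X$, where $X\ge1$. In time $(p\kappa X)^{O(1)}$ one can construct a square map with one voter per cell, and with side divisible by $\kappa$, that has the following properties.*

**(soundness)** *If the system has no solution, then Party A wins at most $d-1$ districts of any $\delta$-balanced plan, and*

$$\mathsf{OPT}\ \ge\ (1-\delta)\Big(\frac12-\frac{d+1}{\kappa}\Big)N. \tag{2}$$

**(completeness)** *If the system has a solution, then some $\delta$-balanced plan has gap $0$. In this plan Party A wins $\lceil\kappa/2\rceil-1$ districts, no district is tied, and every district is convex along rows as well as columns.*

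**Corollary 4.** *Fix a rational $\delta\in[0,1)$. The following hold for $\delta$-balanced $y$-convex plans on squares with one voter per cell.*

**(a)** *Under ETH, there are constants $c>0$ and $d_0$ such that, for all fixed $d\ge d_0$ and $\kappa>2d+2$, no $O(N^{cd})$-time algorithm distinguishes $\mathsf{OPT}=0$ from (2).*

**(b)** *For each fixed $\varepsilon\in(0,\frac12)$, distinguishing $\mathsf{OPT}=0$ from $\mathsf{OPT}\ge(1-\delta)(\frac12-\varepsilon)N$ is W[1]-hard with parameter $\kappa$. Under ETH it cannot be done in time $f(\kappa)N^{o(\kappa)}$ for any function $f$.*

**(c)** *For some $c'>0$, when $\kappa$ is part of the input, it is NP-hard to distinguish $\mathsf{OPT}=0$ from $\mathsf{OPT}\ge(1-\delta)(\frac12-N^{-c'})N$.*

**Remark 1.** Equal horizontal strips always form a valid plan on these maps. The result does not depend on how ties are broken, since the soundness proof treats every tied district as a possible win for Party A. It also holds if districts are required to be convex along both rows and columns.

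We prove Theorem 3 in Sections 4.1–4.4 and Corollary 4 in Section 4.5.

### 4.1 Encoding the Equations as Residues

Write the system as $\Lambda_0(\xi)=\dots=\Lambda_{d-1}(\xi)=0$, with each $\Lambda_l$ affine. Add $p$ variables that occur in no equation, so that $\xi=(\xi_0,\dots,\xi_{r-1})$ with $r=2p$. If the system has a solution, it now has one with exactly $p$ ones.

Let $z=\lceil\kappa/2\rceil-1$. Then $z\ge d$ and $\kappa-2z\in\{1,2\}$. Choose a prime $\pi$ with $r\kappa^2X<\pi\le2r\kappa^2X$, and put $M=\pi^5$. For $1\le j\le z$, define $E_j$ and residues $c_j,c_{j,g}$ by

$$E_j(\xi)=\sum_{l=0}^{d-1}j^{\,l}\Lambda_l(\xi)\equiv c_j+\sum_{g=0}^{r-1}c_{j,g}\xi_g\pmod\pi .$$

For $0\le g<r$, $\beta\in\{0,1\}$ and $1\le j\le z$, define the *position*

$$\mathrm{pos}_g(\beta,j)=(3g+2\beta)\kappa+4j-2 .$$

Since $0<4j-2<2\kappa$, the positions for a fixed $g$ are distinct and ordered lexicographically by $(\beta,j)$.

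Let $\lambda_0=-(r-1)$, and let $\lambda_g=1$ for $g>0$. For each integer $k\ge0$ we define $e_g(k)$. If $k=\mathrm{pos}_g(\beta,j)$, it is the least nonnegative residue modulo $M$ of

$$\pi\lambda_g\,j+\pi^2\lambda_g\,j^2+\pi^3(2\beta-1)+\pi^4\big(c_{j,g}\beta+c_j\mathbf 1_{g=0}\big).$$

For every other $k$, let $e_g(k)=1$. Each value is $0$ or $1$ modulo $\pi$, so $0\le e_g(k)\le M-3$.

**Claim 3.1.** *We have $\sum_g e_g(k_g)\equiv0\pmod M$ if and only if there are $j\in\{1,\dots,z\}$ and $\xi\in\{0,1\}^r$ such that $\xi$ has exactly $p$ ones, $E_j(\xi)\equiv0\pmod\pi$, and $k_g=\mathrm{pos}_g(\xi_g,j)$ for all $g$.*

**Proof.** Modulo $\pi$, the sum counts the indices $g$ for which $k_g$ is not of the form $\mathrm{pos}_g(\beta,j)$. As $r<\pi$, we may therefore assume that $k_g=\mathrm{pos}_g(\xi_g,j_g)$ for all $g$. The sum is then congruent to $\pi S_1+\pi^2S_2+\pi^3S_3+\pi^4S_4$, where

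$$S_1=\sum_g(j_g-j_0),\quad S_2=\sum_g(j_g^2-j_0^2),\quad S_3=\sum_g(2\xi_g-1),\quad S_4=c_{j_0}+\sum_g c_{j_g,g}\xi_g .$$

We have $|S_1|,|S_2|,|S_3|<\pi$. So the sum vanishes modulo $\pi^5$ exactly when $S_1=S_2=S_3=0$ and $\pi\mid S_4$.

Since $\sum_g(j_g-j_0)^2=S_2-2j_0S_1$, the condition $S_1=S_2=0$ says that all $j_g$ equal $j_0$. In that case $S_4\equiv E_{j_0}(\xi)\pmod\pi$. Finally, $S_3=0$ says that $\xi$ has exactly $p$ ones. ∎

### 4.2 Construction of the Map

**Parameters.** Fix a positive integer $\gamma$ such that $\gamma/(1-\delta)$ is an integer. Put

$$G=4r\kappa,\qquad q=\gamma MG,\qquad t=M(2q+1),$$

$$u=qt,\qquad v=(q+1)t,\qquad w=u+v,\qquad L=Mw=t^2,$$

$$h=\frac{6uv}{t}=6q(q+1)t,\qquad n=\frac{\kappa h}{1-\delta},\qquad s=hn .$$

The map is an $n\times n$ square with columns $0,\dots,n-1$. Thus $N=n^2$, and $s=(1-\delta)N/\kappa$ is the smallest permitted district size.

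Let $I=\{1,3,\dots,2z-1\}$. These indices will label the districts intended for Party A. Define heights

$$h_i=\begin{cases}h,& i\in I,\\ h(1+\delta)/(1-\delta),& i\in\{2,4,\dots,2z\},\\ h/(1-\delta),&2z<i\le\kappa.\end{cases}$$

Let $H_i=h_1+\dots+h_i$, so that $H_0=0$ and $H_\kappa=n$. Each $nh_i$ is a permitted district size. The definitions give

$$G\ge24,\qquad L\ge G^2,\qquad n\ge h_i\ge h\ge3GL. \tag{3}$$

For the last inequality, note that $h/L\ge3q/M$. Moreover, $n$ is even, and $n$, $u$ and all $h_i$ are multiples of $t$. Hence

$$L\ \text{ divides }\ s,\ \ 3un\ \text{ and every }\ nH_i. \tag{4}$$

**The base map.** We describe a column, from bottom to top, as a word in the letters $\mathtt A$ and $\mathtt B$. Let $\mathsf U=\mathtt A^u$ and $\mathsf D=\mathtt B^v$. For $0\le e\le M-3$ define the *tile*

$$T(e)=\mathsf{UU}\,(\mathsf{DU})^{e}\,\mathsf{UD}\,(\mathsf{DU})^{M-3-e}\,\mathsf{DD}.$$

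It has $M$ blocks of each kind, so its length is $L$.

The columns $x=g\kappa$ with $0\le g<r$ are the *reading columns*. Put $e(g\kappa,k)=e_g(k)$ in these columns, and $e(x,k)=0$ in all others. Column $x$ of the base map consists of the first $n$ letters of

$$T(e(x,0))\ T(e(x,1))\ T(e(x,2))\cdots .$$

Give each $\mathtt A$ of the base map the *score* $1/u$ and each $\mathtt B$ the score $-1/v$. Let $\sigma(Q)$ be the total score of $Q$, and let $\varphi_x(b)$ be the score of $(0,b]$ in column $x$.

Along a tile, $\varphi_x$ rises from $0$ to $2$, oscillates between $1$ and $2$, and reaches $3$ once. It then returns to $2$, oscillates again, and falls to $0$. The level at which it equals $3$ is the *peak*. The peak of tile $k$ is at level

$$kL+3u+w\,e(x,k).$$

Each cell changes $\varphi_x$ by at least $1/v$ in absolute value, so this description gives the following facts.

**Claim 3.2.** *We always have $0\le\varphi_x(b)\le3$. Moreover:*

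1. *If $\varphi_x(b)<1$, then $b$ is within $v\varphi_x(b)$ of a multiple of $L$.*
2. *If $\varphi_x(b)>2$, then $b$ is within $v(3-\varphi_x(b))$ of the peak of tile $\lfloor b/L\rfloor$.*
3. *The levels of one tile at which $\varphi_x>2$ are consecutive.*

Let $\mu(Q)$ be the number of $\mathtt A$'s minus the number of $\mathtt B$'s in $Q$, counted in the base map. From $w+t=2v$ and $w-t=2u$ we obtain $2uv\,\sigma(Q)=w\mu(Q)+t|Q|$. Since $6uvn=ts$, this becomes

$$-w\,\mu(Q)=2uv\,\big(3n-\sigma(Q)\big)+t\,\big(|Q|-s\big). \tag{5}$$

A $y$-convex district scores at most $3$ in each column. Thus *both terms on the right of (5) are nonnegative for every district of a $\delta$-balanced plan*.

**The final map.** The *core* $C_i$ consists of the cells of $(H_{i-1}+3L,\,H_i-3L]$ in all columns $x\ge G$. We obtain $\mathcal P$ from the base map in two steps.

1. In each core $C_i$ with $i\in I$, change one $\mathtt B$ to $\mathtt A$.
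2. In the cores $C_i$ with $i\notin I$, change $\mathtt A$'s to $\mathtt B$'s until $A(\mathcal P)$ equals the integer $N/4+zs/2$.

**Claim 3.3.** *Both steps can be carried out.*

**Proof.** By (3), each column of $C_i$ contains whole tiles of total length at least $h_i-8L\ge\frac89h_i$. So the first step is possible.

A fraction $q/(2q+1)\ge\frac25$ of each tile is $\mathtt A$, and $C_i$ has at least $\frac{23}{24}n$ columns. Hence $C_i$ contains at least $nh_i/3$ letters $\mathtt A$. The cores with $i\notin I$ together contain at least $(N-zs)/3$.

The whole square has score between $0$ and $3n$. By (5), its value of $\mu$ lies in $[-N/(2q+1),0]$. The number $A_0$ of $\mathtt A$'s in the base map therefore satisfies

$$\frac N2\ \ge\ A_0\ \ge\ \frac N2-\frac N{4q+2}\ \ge\ \frac N2-\frac N{4\kappa}\ \ge\ \frac N4+\frac{zs}2 .$$

The last step uses $z\le(\kappa-1)/2$ and $s\le N/\kappa$. The number of changes required in the second step is thus between $0$ and $N/4-zs/2+z$, and this is at most $(N-zs)/3$. ∎

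All parameters are polynomial in $p$, $\kappa$ and $X$, and so is the construction time. By Lemma 1, every plan of $\mathcal P$ has

$$\text{gap}=|zs-W|, \tag{6}$$

where $W$ is the total size of the districts won by Party A. The symbols $\sigma$, $\varphi_x$ and $\mu$ continue to refer to the base map.

### 4.3 Proof of Soundness

Fix a $\delta$-balanced plan, and call a district $Q$ a *winner* if $A(Q)\ge B(Q)$.

**Claim 3.4.** *A winner $Q$ satisfies $|Q|<s+w$ and meets every column. Let it occupy $(a_x,b_x]$ in column $x$, and put $k_x=\lfloor b_x/L\rfloor$. Then $\varphi_x(a_x)<1$ and $\varphi_x(b_x)>2$ for all $x$, and*

$$\sum_g e_g(k_{g\kappa})\equiv0\pmod M.$$

**Proof.** Only $z$ cells were changed to $\mathtt A$, so $\mu(Q)\ge-2z$. Put $\Delta=3n-\sigma(Q)$. Each of the two nonnegative terms in (5) is at most $2zw$. Hence

$$v\Delta\le zw/u\le3z,\qquad 0\le|Q|-s\le2z(2q+1).$$

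Since $t>3z$, we have $\Delta<1$ and $3z+2z(2q+1)<w$. In particular $|Q|<s+w$.

Every column contributes a nonnegative amount to $\Delta$, and a missed column would contribute $3$. So $Q$ meets every column, and

$$\Delta=\sum_x\Big[\varphi_x(a_x)+\big(3-\varphi_x(b_x)\big)\Big].$$

This gives $\varphi_x(a_x)<1$ and $\varphi_x(b_x)>2$.

By Claim 3.2, we can move every $a_x$ to a multiple of $L$ and every $b_x$ to the peak of tile $k_x$, with total displacement at most $v\Delta\le3z$. Thus $|Q|$ is within $3z$ of an integer congruent to $3un+w\sum_ge_g(k_{g\kappa})$ modulo $L$.

By (4), the number $w\sum_ge_g(k_{g\kappa})$ is therefore within $3z+2z(2q+1)<w$ of a multiple of $L=Mw$. Both numbers are multiples of $w$, so they are equal. ∎

By Claims 3.1 and 3.4, each winner determines a pair $(\xi,j)$. Here $\xi$ has exactly $p$ ones, $E_j(\xi)\equiv0\pmod\pi$, and $k_{g\kappa}=\mathrm{pos}_g(\xi_g,j)$ for all $g$.

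Let $Q$ and $Q'$ be two winners, and use primes for the data of $Q'$. By Lemma 2 we may assume that $Q$ lies below $Q'$ in every column. Then $b_x\le a'_x<b'_x$. The function $\varphi_x$ exceeds $2$ at the two outer levels and is less than $1$ at the middle one. By Claim 3.2(3), $k_x<k'_x$.

In the reading columns this says that

$$\mathrm{pos}_g(\xi_g,j)<\mathrm{pos}_g(\xi'_g,j')\quad\text{for all }g .$$

Hence $\xi_g\le\xi'_g$ for all $g$. Both vectors have exactly $p$ ones, so $\xi=\xi'$, and then $j<j'$.

All winners therefore share one vector $\xi$. Their indices $j$ are distinct roots in $\mathbb F_\pi$ of the polynomial

$$\sum_{l=0}^{d-1}\Lambda_l(\xi)\,Y^l .$$

Suppose the system has no solution. Then some $\Lambda_l(\xi)$ is nonzero, and $|\Lambda_l(\xi)|\le(p+1)X<\pi$. So the polynomial is nonzero over $\mathbb F_\pi$, and there are at most $d-1$ winners.

It follows that $W\le(d-1)(s+w)\le ds$. By (6), the gap is at least

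$$(z-d)s\ \ge\ \Big(\frac\kappa2-1-d\Big)s=(1-\delta)\Big(\frac12-\frac{d+1}\kappa\Big)N. \qquad ∎$$

### 4.4 Proof of Completeness

Let $\xi$ be a solution with exactly $p$ ones. District $Q_i$ will occupy $(f_{i-1}(x),f_i(x)]$ in column $x$, where $f_0=0$ and $f_\kappa=n$. For $1\le i<\kappa$ we choose tile numbers $k_i(x)$ and put

$$f_i(x)=Lk_i(x)+o_i(x),\qquad o_i(x)=\begin{cases}3u+w\,e(x,k_i(x)),&i\in I,\\0,&i\notin I.\end{cases}$$

So boundary $i$ follows peaks if $i\in I$, and follows tile ends otherwise. In both cases $0\le o_i(x)<L$.

**Spelling the solution.** Call column $x$ *early for $i$* if $x+i<r\kappa$, and *late for $i$* otherwise. There are fewer than $G$ early columns. In them, set

$$k_i(x)=x+2i+2\kappa(g+\xi_g),\qquad\text{where } g=\lfloor(x+i)/\kappa\rfloor. \tag{7}$$

These values lie in $[2,G]$. They increase strictly with $x$, because $g+\xi_g$ is nondecreasing in $g$.

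Every reading column is early. For $i=2j-1\in I$, formula (7) gives $k_i(g\kappa)=\mathrm{pos}_g(\xi_g,j)$. Outside the reading columns, $o_i(x)$ does not depend on $k_i(x)$, so the sum $O_i=\sum_xo_i(x)$ is already determined. It is a multiple of $L$. For $i\in I$ this follows from $E_j(\xi)=0$, Claim 3.1 and (4), and for $i\notin I$ the sum is zero.

**Balancing the populations.** We want $\sum_xf_i(x)=nH_i$. Put $\theta_i=H_i/L$. The values of $k_i$ in the late columns must then add up to the integer

$$R_i=n\theta_i-\frac{O_i}L-\sum_{x\text{ early}}k_i(x),\qquad\text{where}\quad n\theta_i-n-G^2\le R_i\le n\theta_i .$$

There are between $n-G$ and $n$ late columns. By (3), $G^2\le n$ and $G\theta_i\le Gn/L\le n-G$. The required average therefore lies in $[\theta_i-2,\theta_i+1]$.

Use the floor of this average in an initial part of the late columns and its ceiling in the rest, so that the sum is $R_i$. In the late columns we then have

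$$\theta_i-3<k_i(x)<\theta_i+2,\qquad\text{and hence}\qquad|f_i(x)-H_i|<3L. \tag{8}$$

**Checking the shapes.** By (3), $\theta_i\ge3G$, so the late values of $k_i$ exceed the early ones. Thus $k_i$ increases strictly up to the first late column. From there on it is nondecreasing and $o_i$ is constant. So $f_i$ is nondecreasing.

Let $1\le i\le\kappa-2$. Column $x+1$ is early for $i$ exactly when column $x$ is early for $i+1$. If both are early, (7) gives $k_{i+1}(x)=k_i(x+1)+1$. If both are late, (8) and $\theta_{i+1}-\theta_i\ge3G$ give $k_{i+1}(x)>k_i(x+1)$. In either case,

$$f_i(x)\le f_i(x+1)<f_{i+1}(x)\le f_{i+1}(x+1).$$

These inequalities also hold for $i=0$ and $i=\kappa-1$, since $f_1\ge2L$ and $f_{\kappa-1}<H_{\kappa-1}+3L<n$.

This proves (1), so $Q_1,\dots,Q_\kappa$ is a plan. It is $\delta$-balanced because $|Q_i|=nh_i$. Each district lies between two nondecreasing boundaries, so it is also convex along rows. By (8), $C_i\subseteq Q_i$ for every $i$.

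**Counting the votes.** Let $i\in I$. In every column, $Q_i$ runs from a multiple of $L$ to a peak. So $\sigma(Q_i)=3n$ and $|Q_i|=s$, and (5) gives $\mu(Q_i)=0$. After the single change in $C_i$, Party A wins $Q_i$ by two votes.

Now let $i\notin I$. We show that $\sigma(Q_i)<3n$.

- If $i<\kappa$, the top of $Q_i$ is a multiple of $L$ in every column, so $\sigma(Q_i)\le0$.
- If $i=\kappa$, the top is level $n$. Its tile number $k=\lfloor n/L\rfloor\ge3G$ exceeds every position, so $e(0,k)=1$ and $e(1,k)=0$. Level $n$ therefore cannot be a peak in both column $0$ and column $1$.

By (5), $\mu(Q_i)<0$. The changes in $C_i$ only favor Party B, so Party B wins $Q_i$ strictly.

Thus $W=zs$, and the gap is $0$ by (6). This completes the proof of Theorem 3. ∎

### 4.5 Proof of Corollary 4

Take a 3-CNF formula with $m$ clauses. For clause $i$, with literals $\ell_1,\ell_2,\ell_3$, introduce new $0/1$ variables $\eta_i,\eta'_i$ and put

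$$\rho_i=\ell_1+\ell_2+\ell_3+\eta_i+\eta'_i-3,$$

reading a negated variable $\xi$ as $1-\xi$. The formula is satisfiable exactly when all $\rho_i$ can be made zero. There are $p\le5m$ variables, and $|\rho_i|\le3$ on every assignment.

**(a)** Split these equations into $d$ groups of at most $\lceil m/d\rceil$. Replace each group by the sum of its members with weights $1,4,4^2,\dots$. This sum vanishes only if all members do, since the first nonzero member would not be divisible by $4$. We obtain $d$ equations with $X\le4^{\lceil m/d\rceil}$.

For fixed $d$ and $\kappa$, both $N$ and the construction time in Theorem 3 are at most $2^{c_0m/d}m^{O(1)}$, where $c_0$ does not depend on $d$ or $\kappa$. Take $c=\alpha/c_0$ and $d_0=\lceil c_0/\alpha\rceil$. An $O(N^{cd})$-time algorithm would then decide satisfiability in time $2^{\alpha m}m^{O(1)}$.

**(b)** The ETH statement follows from (a) with $\kappa$ large and $d=\lfloor\varepsilon\kappa\rfloor-1$.

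For W[1]-hardness we reduce from MULTICOLORED CLIQUE, which asks for a clique containing one vertex from each of $k$ given classes and is W[1]-hard with parameter $k$ [8]. Number the vertices, and use a $0/1$ variable for every vertex and every edge. One equation per class selects exactly one vertex. One equation per pair of classes selects exactly one edge between them. Two further equations per pair equate the numbers of that edge's endpoints with the numbers of the selected vertices.

This gives $d=k+3\binom k2$ equations, with $X$ at most the number of vertices. Apply Theorem 3 with $\kappa=\lceil(d+1)/\varepsilon\rceil$.

**(c)** Apply Theorem 3 to the equations $\rho_i=0$, with $d=m$, $X=3$ and $\kappa=(m+1)^2$. Then $N$ is polynomial in $m$, so $(d+1)/\kappa=1/(m+1)\le N^{-c'}$ for some constant $c'>0$. ∎

## 5 An Efficient Algorithm When Populations and Margins Have Slack

In this section $\mathcal P$ is any map, given as a list of cells with vote counts in binary. Its encoding length is $\|\mathcal P\|$, and $\varepsilon\in(0,1]$. We first show that few levels need to be considered in each column.

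**Lemma 5.** *In time polynomial in $\|\mathcal P\|$, $\kappa$ and $1/\varepsilon$, one can choose $(\kappa/\varepsilon)^{O(1)}$ admissible levels in each column with the following property. Every plan can be changed into a plan whose intervals all have admissible ends, while each $A(Q_i)$ and $B(Q_i)$ changes by at most $\varepsilon N/(4\kappa)$.*

**Proof.** Let $K=\lceil8\kappa/\varepsilon\rceil$, and let $N_x$ be the population of column $x$. We may assume that each column has at most $\kappa$ maximal vertical segments, since otherwise there is no plan. *Mark* the ends of these segments. For $k=1,\dots,K$, also mark the least nonnegative level below which the column has population at least $kN_x/K$. If none of the levels $a+1,\dots,b$ is marked, then $(a,b]$ has population at most $N_x/K$.

A level is *admissible* in column $x$ if it lies between $0$ and $\kappa$ levels above a mark of some column within distance $\kappa$ of $x$. There are at most $(2\kappa+1)(\kappa+1)(2\kappa+K)$ such levels.

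Given a plan, call a level in a column a *cut* if two districts meet there. Repeatedly lower an unmarked cut by one level, whenever this preserves (1) with every district meeting the same columns as before. Stop when no such move remains. A cut never leaves a mark, so each cut in column $x$ passes a population of at most $N_x/K$. Each vote total therefore changes by at most $2N/K\le\varepsilon N/(4\kappa)$.

Consider an unmarked cut $b_i(x)$ in the final plan. It cannot be lowered, so $b_i(x)=a_i(x')+1$ for some $x'$ with $|x-x'|\le1$. The level $a_i(x')$ is either a mark of column $x'$ or an unmarked cut $b_{i'}(x')$, with $Q_{i'}$ below $Q_i$. In the second case we repeat the argument. By Lemma 2 no district occurs twice, so we reach a mark within $\kappa$ steps. Hence $b_i(x)$ is admissible. All other interval ends are marks. ∎

**Theorem 6.** *In time $(\kappa/\varepsilon)^{O(\kappa)}\|\mathcal P\|^{O(1)}$ one can compute a list of $y$-convex plans with the following property. For every $y$-convex plan $Q_1,\dots,Q_\kappa$, some listed plan $Q'_1,\dots,Q'_\kappa$ satisfies*

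$$|A(Q_i)-A(Q'_i)|\le\frac{\varepsilon N}{2\kappa}\quad\text{and}\quad|B(Q_i)-B(Q'_i)|\le\frac{\varepsilon N}{2\kappa}\qquad\text{for all }i.$$

**Proof.** A *state* of a column assigns to each district either "not begun", or "ended", or a nonempty interval with admissible ends. The intervals must partition the column. Each column has $(\kappa/\varepsilon)^{O(\kappa)}$ states.

States of consecutive columns are *compatible* if each district makes one of these transitions:

- from "not begun" to "not begun" or to an interval;
- from an interval to an interval sharing a row with it, or to "ended";
- from "ended" to "ended".

Plans with admissible ends correspond exactly to compatible sequences with no "ended" in the first column and no "not begun" in the last.

Build a balanced binary tree over the columns. Its height is at most some $\tau\ge1$ with $\tau=O(\log\|\mathcal P\|)$. Put $\zeta=\varepsilon/(4\kappa\tau)$. A node represents a range $J$ of columns, with population $N_J$. A compatible sequence over $J$ has a *vote vector* in $[0,N_J]^{2\kappa}$, listing both vote totals of every district.

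At a leaf, store all states. At an internal node, form all compatible concatenations of sequences stored at its two children. Divide $[0,N_J]^{2\kappa}$ into boxes of side $\zeta N_J$, using a single box if $N_J=0$. Keep one sequence for each box and each pair of first and last states.

We claim that, at a node of height $\ell$, every compatible sequence is represented by a stored one with the same first and last states and with coordinate error at most $\ell\zeta N_J$. This is clear at the leaves. At an internal node, replacing the two halves by their representatives preserves compatibility and costs at most $(\ell-1)\zeta N_J$. The choice within a box costs at most $\zeta N_J$ more.

At the root the error is at most $\varepsilon N/(4\kappa)$. Output the stored sequences that are plans. Adding the error from Lemma 5 gives the stated guarantee.

The running time is $(\kappa\tau/\varepsilon)^{O(\kappa)}\|\mathcal P\|^{O(1)}$. For every positive integer $k$ we have $\tau^k\le k!\exp(\tau)$. Hence $\tau^{O(\kappa)}\le\kappa^{O(\kappa)}\|\mathcal P\|^{O(1)}$, which gives the stated bound. ∎

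With $\varepsilon=1/N$ the errors are less than one vote. Theorem 6 thus includes the exact bound of [5], up to a factor polynomial in the input length.

**Corollary 7.** *Suppose $\mathcal P$ has a $\delta$-balanced $y$-convex plan with gap $\Gamma$ in which $|A(Q_i)-B(Q_i)|>\varepsilon N/\kappa$ for every $i$. Then a $(\delta+\varepsilon)$-balanced $y$-convex plan with gap at most $\Gamma+\varepsilon N$ can be found in time $(\kappa/\varepsilon)^{O(\kappa)}\|\mathcal P\|^{O(1)}$.*

*Under ETH, no algorithm with this guarantee runs in time $f(\kappa)(1/\varepsilon)^{o(\kappa)}\|\mathcal P\|^{O(1)}$, even for $\delta=0$ on squares with one voter per cell.*

**Proof.** Consider the listed plan that represents the assumed one. Each population and each margin differs by at most $\varepsilon N/\kappa$. So the listed plan is $(\delta+\varepsilon)$-balanced and has the same winners. By Lemma 1 its gap is at most $\Gamma+\varepsilon N$. Return the $(\delta+\varepsilon)$-balanced plan of smallest gap in the list.

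For the lower bound, run such an algorithm on the maps of Theorem 3 with $\delta=0$ and $\varepsilon=1/(2N)$. As $N/\kappa$ is an integer, every $\varepsilon$-balanced plan is exactly balanced. In the completeness case no district is tied, so the margin assumption holds, and the algorithm must return a balanced plan with gap at most $\frac12$. In the soundness case with $\kappa>2d+2$, no such plan exists. Checking the output distinguishes the two cases in time $f(\kappa)N^{o(\kappa)}$, which contradicts ETH as in Section 4.5. ∎

## 6 Conclusion and Future Research

Under ETH, the exponent in the $N^{O(\kappa)}$ algorithm of [5] for $y$-convex districts is optimal up to a constant factor. This remains so for squares with one voter per cell, and for algorithms that only improve on the trivial gap $N/2$ by a constant fraction when a gap of zero is attainable. Slack in both populations and margins lowers the base to $\kappa/\varepsilon$.

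Two questions remain open. First, when $d$ is much smaller than $\kappa$, is Corollary 4(a) matched by an $f(\kappa)N^{O(d)}$-time algorithm on these squares? Second, our hard districts are long strips. What is the right exponent when each district must also have perimeter at most a constant times the square root of its area?
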